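# Cooled Rate Approximate Maximum Margin Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a Perceptron-like algorithm can approach the maximum margin on a given training set. We present an algorithm that alternates between a constant learning rate and a rapidly decreasing one. On every linearly separable training set, and for every order of presentation, it attains a fraction $1-\alpha$ of the maximum margin in $O(\alpha^{-1/2})$ updates. The best earlier bounds for this class are of order $\alpha^{-1}$. A matching lower bound holds for all learning rates and thresholds. For the constant rate algorithm CRAMMA we also find the exact condition for convergence and the exact exponent with which it approaches the maximum margin.

## 1 Introduction

A large margin is the usual reason for expecting a separating hyperplane to generalise well. Support Vector Machines maximise the margin by quadratic programming. Perceptron-like algorithms pursue the same goal with much less: they keep one weight vector and add to it a positive multiple of one misclassified pattern at a time.

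Tsampouka and Shawe-Taylor [17] showed that this can be done at a constant effective learning rate. Their main theorem states that their algorithm, CRAMMA, stops if the rate is small enough, and that its margin tends to the maximum in a suitable limit of the parameters. Their estimates give relative accuracy $\alpha$ after $O(\alpha^{-3})$ updates. ALMA [8] needs $O(\alpha^{-2})$ updates, and the best bounds we know of for any algorithm of this type are $O(\alpha^{-1})$ [4,7]. Here we follow each period of constant rate by a cooling period and obtain $O(\alpha^{-1/2})$, with a constant that depends on the training set. The algorithm needs no prior knowledge of the margin and no non-degeneracy assumption. We prove that no Perceptron-like algorithm has a better guarantee.

The same analysis sharpens both parts of the theorem of [17] for CRAMMA itself. We replace the sufficient condition on the rate by the best possible one. We also find the exact speed of the limiting process, which lowers the number of updates to $O(\alpha^{-3/2})$.

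Section 2 describes the class of algorithms and the earlier results. The new algorithm and its analysis are in Sect. 3, and the lower bound is in Sect. 4. Section 5 treats CRAMMA, and Sect. 6 concludes.

## 2 Perceptron-Like Large Margin Classifiers and Their Rates

We use the setting of [17]. The patterns $y_1,\dots,y_m$ lie in the augmented space, those with negative labels have been reflected, and $R=\max_k\|y_k\|$. The margin of a weight vector $a$ is $\min_k a\cdot y_k/\|a\|$. We assume that the maximum directional margin $\gamma$ is positive and write $u$ for the unit vector attaining it, so that
$$u\cdot y_k\ge\gamma\qquad\forall k. \tag{1}$$

A *Perceptron-like algorithm* starts from a positive multiple of a pattern and performs updates
$$a_{t+1}=(a_t+\eta_t y_k)\,N_{t+1}^{-1},\qquad \eta_t\ge0,\quad N_{t+1}>0, \tag{2}$$
on patterns that satisfy a misclassification condition
$$u_t\cdot y_k\le C(t),\qquad u_t=a_t/\|a_t\|. \tag{3}$$
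We allow $\eta_t$, $N_{t+1}$ and $C(t)$ to depend on the run in any way. The effective learning rate is $\eta_tR/\|a_t\|$.

In a first group of algorithms the threshold is relaxed according to a preset rule. CRAMMA starts from $u_1=y_1/\|y_1\|$, cycles through the patterns until none is misclassified, and uses
$$C(t)=\frac{\beta}{t^{\epsilon}},\qquad u_{t+1}=\frac{u_t+\eta_{\rm eff}\,y_k/R}{\|u_t+\eta_{\rm eff}\,y_k/R\|}. \tag{4}$$
Theorem 1 of [17] says that it stops if $\eta_{\rm eff}<\frac12(\sqrt{1+8\gamma/R}-1)$. It also says that if $\eta_{\rm eff}=\eta_0(\beta/R)^{-\delta}$ with $0<\epsilon\delta<1$, the margin tends to $\gamma$ as $\beta\to\infty$. Expanding inequality (13) of [17] bounds the loss of margin by $O(t^{-\epsilon\delta}+t^{-(1-\epsilon\delta)/2})$, which is at best $O(t^{-1/3})$. MICRA [18] and the Margitron [15] also reach $\gamma$ in a limit of their parameters. ALMA [8] attains $(1-\alpha)\gamma$ in $O(R^2/(\alpha^2\gamma^2))$ updates.

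In a second group the threshold follows an upper bound on $\gamma$ that the run itself provides. This group contains aggressive ROMMA [14], the Perceptron with dynamic margin [16] and Gilbert's algorithm [9], which is the Frank–Wolfe method for the shortest vector in the convex hull of the patterns. Gilbert's algorithm needs $O(R^2/(\alpha\gamma^2))$ updates [7]. The lazy method of [4] has a bound of the same order without requiring the worst pattern at each step.

The closest earlier result to ours concerns Frank–Wolfe steps of order $1/t$. Under strict complementarity they bring the squared length within $O(t^{-2})$ of its minimum [2,21]. For the margin this implies only a loss of $O(t^{-1})$.

Faster rates are known outside the class (2)–(3). Methods that store a coefficient for each pattern in use, and can reduce it individually, converge geometrically [13]. Momentum methods that combine all patterns at each step have a loss of order $t^{-2}$, up to logarithms [12,19]. Full gradient descent with rescaling converges geometrically on non-degenerate data [20]. Our concern is what (2) and (3) can achieve alone.

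## 3 The Cooled Rate Approximate Maximum Margin Algorithm CORAMMA

We rescale the patterns so that $R=1$. The weight vector, now called $z$, is kept in their convex hull by writing the update at *rate* $\kappa$ as
$$z\leftarrow(1-\kappa)z+\kappa y_k. \tag{5}$$
This is (2) with $\eta_t=\kappa/(1-\kappa)$. By (1), we always have $\gamma\le\|z\|\le1$.

```
Require: separable patterns y_1, ..., y_m scaled to R = 1; accuracy α in (0,1)
Initialisation: z = y_1
for L = 2, 4, 8, ... do                                  (stage L)
    κ = 1/L
    repeat 2L times                                      (constant phase)
        apply (5) to any y_k with z·y_k ≤ ‖z‖²
    while this loop has made fewer than 7L updates do    (cooling phase)
        if some y_k has z·y_k ≤ ‖z‖² − 4κ then apply (5) to any such y_k
        else if 4κ ≤ α‖z‖² then return z
        else κ = κ/2
```
**Fig. 1.** The Cooled Rate Approximate Maximum Margin Algorithm CORAMMA

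In the constant phase a suitable pattern always exists, because $z$ is a convex combination of the patterns. Each value of $\kappa$ in a cooling phase is called a *level*. A level is *completed* when no pattern satisfies its condition. Halving the tolerance on completion is taken from lazy conditional gradients [4] and from the successive runs of [16]. The constant phase is inserted to make $z$ forget the patterns used earlier, even at the cost of increasing $\|z\|$.

For the analysis write $y_k=g_ku+v_k$ with $v_k\perp u$. Call $y_k$ *active* if $g_k=\gamma$, and let $V$ be the set of the $v_k$ of active patterns. Let $n=\dim\operatorname{span}V$. Let $\mathcal S$ be the finite family of subspaces spanned by subsets of $V$, including $\{0\}$, and let $Q_S$ be the orthogonal projection onto $S^\perp$. Let $\sigma\in(0,1]$ be the smallest non-zero value of $\|Q_Sv\|$ for $S\in\mathcal S$ and $v\in V$, with $\sigma=1$ if $n=0$. Put
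$$K=\sqrt2\,(4/\sigma)^n .$$

We need two lemmas. The first is a form of the Perceptron cycling theorem of Block and Levin [3], and is related to the convex invariant regions of [1]. It is stated in terms of a norm so that it can be combined with the shrinking in (5).

**Lemma 1.** *There is a norm $\nu$ with $\|x\|\le\nu(x)\le\sqrt2\|x\|$ such that, for all $x$, all $v\in V$ and all $\tau\ge0$,*
$$\nu(x+\tau v)\le\max\{\nu(x),\;K(x\cdot v+\tau)\}.$$

*Proof.* Put $\omega_j=(\sigma/4)^{n-j}$ for $0\le j\le n$, and define
$$\nu(x)=\max_{S\in\mathcal S}\sqrt{1+\omega_{\dim S}^2}\;\|Q_Sx\|.$$
This is a norm with the stated bounds, since $\{0\}\in\mathcal S$ and $\omega_j\le1$. Let $S$ attain the maximum at $x'=x+\tau v$, and put $j=\dim S$ and $q=Q_Sx'$.

If $q\cdot v\le0$, then $\|Q_Sx\|^2=\|q-\tau Q_Sv\|^2\ge\|q\|^2$. Hence $\nu(x')\le\nu(x)$.

If $q\cdot v>0$, then $v\notin S$. Put $e=Q_Sv/\|Q_Sv\|$. Comparing $S$ with the span of $S$ and $v$ gives
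$$(1+\omega_{j+1}^2)\big(\|q\|^2-(q\cdot e)^2\big)\le(1+\omega_j^2)\|q\|^2 .$$
Since $\omega_j\le\omega_{j+1}/4$ and $\omega_{j+1}\le1$, this yields $q\cdot e\ge\omega_{j+1}\|q\|/2$. Therefore $q\cdot v\ge\sigma\,q\cdot e\ge2\omega_j\|q\|$. Also $\|x'\|^2\le\nu(x')^2=(1+\omega_j^2)\|q\|^2$, so $\|x'-q\|\le\omega_j\|q\|$. It follows that
$$x\cdot v+\tau\ \ge\ x'\cdot v\ \ge\ q\cdot v-\|x'-q\|\ \ge\ \omega_j\|q\|\ \ge\ \frac{\omega_0}{\sqrt2}\,\nu(x')=\frac{\nu(x')}{K}.\qquad\square$$

Let $d(x)$ be the distance from $x$ to the cone $\{q: q\cdot v\ge0\ \ \forall v\in V\}$. Clearly $d(x)\le\|x\|$. Hoffman's error bound for finite systems of linear inequalities [11] gives a constant $H\ge1$, depending only on $V$, such that
$$d(x)\le H\max_{v\in V}\max\{0,-x\cdot v\}\qquad\forall x. \tag{6}$$
The second lemma is the usual estimate of the relaxation method; see [10].

**Lemma 2.** *For $v\in V$, $\tau\ge0$ and $0\le\lambda\le1$,*
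$$d\big(\lambda(x+\tau v)\big)^2\le d(x)^2+2\tau\,x\cdot v+\tau^2 .$$

*Proof.* The distance to a cone is positively homogeneous, so we may take $\lambda=1$. Let $q$ be the point of the cone nearest to $x$. Expand $\|x+\tau v-q\|^2$ and use $q\cdot v\ge0$ and $\|v\|\le1$. $\square$

**Theorem 1.** *On every linearly separable training set, and for every choice of the patterns used in the updates, CORAMMA stops with a margin larger than $(1-\alpha)\gamma$. The number of updates is at most*
$$\min\left\{\frac{144}{\alpha}\,\frac{R^2}{\gamma^2},\;\;A+\frac{2000\,K}{\sqrt\alpha}\,\frac R\gamma\right\},$$
*where $A$ and $K$ depend on the training set only.*

*Proof.* If the algorithm returns $z$, then $z\cdot y_k>\|z\|^2-4\kappa\ge(1-\alpha)\|z\|^2$ for all $k$. The margin therefore exceeds $(1-\alpha)\|z\|\ge(1-\alpha)\gamma$. Stage $L$ makes at most $9L$ updates, so fewer than $18L$ have been made by its end. It remains to bound the last value of $L$.

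*The first bound.* Put $h=\|z\|^2-\gamma^2\in[0,1]$. An update changes $h$ by at most
$$2\kappa\,(z\cdot y_k-\|z\|^2)+4\kappa^2 .$$
Thus a whole constant phase increases $h$ by at most $8/L$, and each cooling update decreases it by at least $4\kappa^2$. When level $\kappa$ is completed we have $\|z\|^2-4\kappa<\min_kz\cdot y_k\le\gamma\|z\|$, and so
$$h\le2\|z\|(\|z\|-\gamma)<8\kappa. \tag{7}$$

We claim that $h\le16/L$ at the start of stage $L$. This is clear for $L=2$. If it holds for $L$, then
$$h\le24/L\quad\text{throughout stage }L. \tag{8}$$
The first level $\kappa=1/L$ is then completed after at most $6L$ updates. By (7), $h<8/L$ from that moment to the end of the stage, which proves the claim for $2L$.

In particular, the algorithm stops at the latest in the first stage with $4/L\le\alpha\gamma^2$. That stage has $L<8/(\alpha\gamma^2)$, which gives the first bound.

*The effect of the constant phases.* Write $z=(\gamma+p)u+x$ with $p\ge0$ and $x\perp u$, and put $w=(\gamma+p)p+\|x\|^2$. Then $\|x\|^2\le w\le h$, and
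$$z\cdot y_k-\|z\|^2=(\gamma+p)(g_k-\gamma)+x\cdot v_k-w. \tag{9}$$
The right-hand side is at least $\gamma(g_k-\gamma)-2\sqrt h$. By (8), there is a stage $L_0$, depending only on the training set, from which on this quantity is positive for all inactive patterns. Every later update uses an active pattern and takes the form
$$p'=(1-\kappa)p,\qquad x'=(1-\kappa)(x+\tau v),\qquad v\in V,\quad \tau=\frac{\kappa}{1-\kappa}\in[\kappa,2\kappa].$$
By (8) and (9), such an update has $x\cdot v\le w\le24/L$. Lemma 1 then gives
$$\nu(x')\le\max\{(1-\kappa)\nu(x),\;26K/L\}.$$

Over a constant phase the factors $1-\kappa$ multiply to $(1-1/L)^{2L}\le e^{-2}<1/7$. At the start of stage $L_0$ we have $p\le1$ and $\nu(x)\le\sqrt2$. By induction on $i$, throughout the cooling phase of stage $L=2^iL_0$,
$$p\le7^{-i},\qquad \nu(x)\le\max\{7^{-i},\,26K/L\}.$$
Now $7^{-i}=o(L^{-2})$ and $w\le p+\nu(x)^2$. Hence there is a power of two $L_1\ge L_0$, depending only on the training set, such that for every $L\ge L_1$
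$$w\le W:=(27K/L)^2\quad\text{throughout the cooling phase.} \tag{10}$$
We enlarge $L_1$ so that also $32H^2\log_2L<L$ for all $L\ge L_1$.

*The cost of cooling.* Fix a stage $L\ge L_1$, and consider a level $\kappa<1/L$ with $2\kappa\ge W$. It begins when level $2\kappa$ has just been completed. At that moment (9) gives $x\cdot v>w-8\kappa\ge-8\kappa$ for all $v\in V$, so $d(x)\le8H\kappa$ by (6).

By (9) and (10), each update at this level has $x\cdot v\le W-4\kappa\le-2\kappa$. By Lemma 2 it decreases $d(x)^2$ by at least $\tau(4\kappa-\tau)\ge2\kappa^2$. The level therefore contains at most $32H^2$ updates.

Since $W/2\ge L^{-2}$, there are at most $\log_2L$ such levels. Together with the first level they use at most $6L+32H^2\log_2L<7L$ updates. So, unless the algorithm stops earlier, it completes the first level with $\kappa<W$. It then stops if $4W\le\alpha\gamma^2$, that is, if $L\ge54K/(\gamma\sqrt\alpha)$.

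The last stage thus has $L\le\max\{L_1,108K/(\gamma\sqrt\alpha)\}$. The second bound follows with $A=18L_1$. $\square$

*Remark 1.* The accuracy enters only through the stopping test. A single run therefore certifies a relative loss of $O(t^{-2})$ within its first $t$ updates, for every $t$. If patterns are found by cycling through the data, each update and each completed level costs at most one pass. Only $O(\log^2(2R/(\alpha\gamma)))$ levels are completed.

*Remark 2.* The constant $K$ may be exponential in $n$, and $A$ is large when an inactive pattern lies close to the margin. Some dependence on the data is unavoidable. If the training set may vary with $\alpha$, a vector passing the stopping test can require order $R^2/(\alpha\gamma^2)$ patterns [7]. The first bound of Theorem 1 matches this.

*Remark 3.* The extension of the instance space due to Freund and Schapire [6] makes every training set separable. Theorem 1 therefore also applies to the 2-norm soft margin problem, in the way described in Sect. 4 of [17].

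## 4 A Lower Bound for All Perceptron-Like Algorithms

Canon and Cullum [5] showed that zigzagging slows down the Frank–Wolfe method with exact line search. The following bound covers every choice of the rates, including choices made with full knowledge of the data. If any pattern satisfies (3), then a pattern of smallest margin does. Presenting such a pattern is therefore admissible whatever the threshold.

**Theorem 2.** *Let $0<\gamma\le1$ and consider the four patterns*
$$(\pm1,0,\gamma),\qquad(\pm2,1,\gamma),$$
*whose maximum margin is $\gamma$. Suppose that a pattern of smallest margin is presented at each update. For $0<\alpha\le1/2$, every Perceptron-like algorithm needs at least*
$$\frac1{24\sqrt\alpha}\,\frac R\gamma-1$$
*updates to attain the margin $(1-\alpha)\gamma$.*

*Proof.* The direction $(0,0,1)$ has margin $\gamma$. It is optimal because $(0,0,\gamma)$ is the midpoint of the first two patterns.

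Scale the weight vector to the form $(\xi,\zeta,\gamma)$. It then lies in the convex hull of the patterns, so $\zeta\ge0$, and every update has the form (5) with some $\kappa\in[0,1]$. Define
$$M=3\zeta+\max\{|\xi|,\zeta\}.$$
Initially $M\ge1$. We show that every update gives $M'\ge M/(1+M)$. By symmetry we may assume that $\xi\ge0$ and that the presented pattern is $(-2,1,\gamma)$ or $(-1,0,\gamma)$.

If it is $(-2,1,\gamma)$, minimality of its margin means $\xi\ge\zeta$. Then $M=\xi+3\zeta$, and
$$M'\ge\xi'+3\zeta'=(1-\kappa)M+\kappa\ge\min\{M,1\}\ge\frac M{1+M}.$$

If it is $(-1,0,\gamma)$, then $\xi\le\zeta$ and $M=4\zeta$. In this case $M'\ge4\zeta'=(1-\kappa)M$, and also
$$M'\ge-\xi'+3\zeta'=\kappa+(1-\kappa)(3\zeta-\xi)\ge\kappa .$$
The larger of $\kappa$ and $(1-\kappa)M$ is at least $M/(1+M)$.

Thus $1/M$ grows by at most $1$ per update. After $t$ updates $M\ge1/(t+1)$, and so $\xi^2+\zeta^2\ge(M/4)^2\ge1/(16(t+1)^2)$.

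Averaging over the first two patterns shows that the margin is at most $\gamma^2/\sqrt{\gamma^2+\xi^2+\zeta^2}$. If it is at least $(1-\alpha)\gamma$, then
$$\frac1{16\gamma^2(t+1)^2}\le\frac1{(1-\alpha)^2}-1\le6\alpha .$$
Since $R\le\sqrt6$, this gives $t+1\ge R/(24\gamma\sqrt\alpha)$. $\square$

*Remark 4.* On this family $K$ is bounded independently of $\gamma$. The term $R/(\gamma\sqrt\alpha)$ in Theorem 1 is therefore of the right order in both $\alpha$ and $R/\gamma$. The example is a genuine two-class problem: the inner products of the patterns with $(0,-2\gamma,1)$ are $\gamma,\gamma,-\gamma,-\gamma$, so this direction can serve as the augmented coordinate.

## 5 The Constant Rate Case

We now consider CRAMMA exactly as defined in [17] and recalled in (4). Let $T$ be the final value of its counter $t$, and let $\gamma'$ be the margin it attains.

**Theorem 3.**

1. *CRAMMA stops, for all $\beta,\epsilon>0$, provided*
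$$\arctan\eta_{\rm eff}<2\arcsin(\gamma/R). \tag{11}$$
*For any values of $\eta_{\rm eff}$ and $\gamma/R$ that violate (11), there is a training set with that ratio on which it never stops if $\beta$ is small enough.*
2. *Let $\eta_{\rm eff}=\eta_0(\beta/R)^{-\delta}$ with $0<\epsilon\delta<1$. On every linearly separable training set, as $\beta\to\infty$, we have $T\sim(\beta/\gamma)^{1/\epsilon}$ and*
$$\gamma-\gamma'=O\big(T^{-\min\{\epsilon\delta,\;2(1-\epsilon\delta)\}}\big). \tag{12}$$
3. *For all such $\epsilon$, $\delta$ and $\eta_0$, there is a fixed training set on which $\gamma-\gamma'$ has exactly the order (12).*

*Proof.* We take $R=1$ and write $\eta=\eta_{\rm eff}$, $\theta_t=\beta/t^\epsilon$ and $c_t=u_t\cdot u>0$. By (1) and (4), each update satisfies
$$c_{t+1}\ge\frac{c_t+\eta\gamma}{\sqrt{1+2\eta\theta_t+\eta^2}}. \tag{13}$$

**1.** Put $\gamma=\sin\varphi$ with $0<\varphi\le\pi/2$, and $\eta=\tan2\psi$ with $0<\psi<\pi/4$. Then (11) reads $\psi<\varphi$.

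Suppose that the run is infinite. A misclassified pattern $y$ satisfies
$$\gamma\le y\cdot(u-c_tu_t)+c_t\,y\cdot u_t\le\sqrt{1-c_t^2}+\theta_t .$$
Since $\theta_t\to0$, we get $\limsup c_t\le\cos\varphi$. Taking lower limits in (13) gives
$$\liminf c_t\ge\frac{\eta\gamma}{\sqrt{1+\eta^2}-1}=\sin\varphi\,\cot\psi .$$
These two inequalities are incompatible when $\psi<\varphi$.

If $\psi\ge\varphi$, take the patterns $y_1=(\cos\psi,\sin\psi)$, $(\sin\psi,\pm\cos\psi)$ and $(\gamma,0)$. They have $R=1$ and maximum margin $\gamma$. Each of the two directions $(\cos\psi,\pm\sin\psi)$ is orthogonal to one pattern and has a positive inner product with the other three. The update on the orthogonal pattern rotates it through the angle $2\psi$ onto the other direction. If $\beta$ is below all the positive inner products, the run alternates between these two directions for ever.

**2.** Put $t_0=(\beta/\gamma)^{1/\epsilon}$ and $r=1/(\eta t_0)$. Then
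$$\theta_t=\gamma(t_0/t)^\epsilon,\qquad\eta\asymp t_0^{-\epsilon\delta},\qquad r\asymp t_0^{-(1-\epsilon\delta)} .$$
The run cannot stop while $\theta_t\ge\gamma$, so $T>t_0$. Since $\gamma'>\theta_T$, it suffices to prove
$$\theta_T\ge\gamma-O(\eta+r^2), \tag{14}$$
which also gives $T=t_0(1+O(\eta+r^2))$. Below, $\beta$ is large, and constants do not depend on $\beta$ or $t$.

*Reduction to the active patterns.* Put $\ell=\lfloor t_0\sqrt r\rfloor$, $t_1=\lfloor t_0\rfloor-2\ell$ and $t_2=t_1+\ell$. As $\eta\ell\asymp r^{-1/2}$, the quantity $(1+\eta\gamma)^{-\ell}$ decays faster than any power of $t_0$.

For $t\ge t_1$ we may replace $\theta_t$ in (13) by $\theta_{t_1}$, which lies between $\gamma$ and $\gamma+O(\sqrt r)$. Using $\sqrt{1+s}\le1+s/2$ we obtain
$$1-c_{t+1}\le\frac{1-c_t+\eta\,(\theta_{t_1}-\gamma+\eta/2)}{1+\eta\gamma}.$$
Iterating gives $1-c_t=o(1)$ uniformly for $t_2\le t\le T$. In this range, therefore, only active patterns are misclassified.

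Write $u_t=(u+x_t)/s_t$ with $x_t\perp u$ and $s_t=\sqrt{1+\|x_t\|^2}$. For $t\ge t_2$ we have $\|x_t\|=o(1)$. An active pattern is misclassified exactly when $x_t\cdot v\le b_t:=\theta_ts_t-\gamma$, and
$$\theta_t-\gamma\le b_t\le\theta_t-\gamma+\|x_t\|^2. \tag{15}$$
The corresponding update is
$$x_{t+1}=\frac{x_t+\tau v}{1+\tau\gamma},\qquad\tau=\eta s_t\in[\eta,2\eta]. \tag{16}$$

*The direction after time $t_0$.* Since $\|x_t\|=o(1)$, we have $K\|x_t\|^2\le\nu(x_t)/2$. Lemma 1, (15) and (16) then give, for $t\ge t_2$,
$$\nu(x_{t+1})\le\frac{\max\{\nu(x_t),\;2K((\theta_t-\gamma)_++2\eta)\}}{1+\eta\gamma}.$$
Iterate this from $t_2$ up to a time $t\ge t_0$. The initial value is multiplied by at most $(1+\eta\gamma)^{-\ell}$. The term that arose $i$ steps before $t$ is $O(i/t_0+\eta)$ and is multiplied by $(1+\eta\gamma)^{-i}$. Since $i(1+\eta\gamma)^{-i}\le1/(\eta\gamma)$, there is a constant $C_1$ with
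$$\|x_t\|\le C_1(\eta+r)\qquad(t_0\le t\le T). \tag{17}$$

*Stopping.* Let $B=\Lambda(\eta+r^2)$, where the constant $\Lambda\ge\max\{2,2C_1^2\}$ is fixed below. Then $B\ge2\eta$, and $\|x_t\|^2\le B$ for $t\ge t_0$. Let $I$ be the set of integers $t$ with $\gamma-3B\le\theta_t\le\gamma-2B$. For $t\ge t_0$ we have $|d\theta_t/dt|\le\epsilon\gamma/t_0$. As $Bt_0\to\infty$, it follows that
$$|I|\ge\frac{Bt_0}{2\epsilon\gamma}. \tag{18}$$

Suppose that an update takes place at every $t\in I$. By (15), $-3B\le b_t\le-B$ on $I$. Each of these updates thus has $-x_t\cdot v\ge B\ge\tau$, and by Lemma 2 it decreases $d(x_t)^2$ by at least $\eta|x_t\cdot v|$. By (16) it moves $x_t$ by at most $4\eta\le2B$.

Consider $m$ consecutive updates in $I$, starting from a point $x$ with $d(x)=D$, and put $H'=(4m+6)H$. We claim that one of them has $|x_t\cdot v|\ge D/H'$. If $D\le H'B$, all of them do. Otherwise (6) provides $v\in V$ with $-x\cdot v\ge D/H$. The order is cyclic, so its pattern is examined in the course of these $m$ updates. At that moment
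$$-x_t\cdot v\ge D/H-2mB\ge D/(2H)\ge3B,$$
so it causes an update. This proves the claim.

Every block of $m$ updates therefore decreases $d^2$ by at least $\eta D/H'$, and hence $d$ by at least $\eta/(2H')$. Using (17) and $1/\eta=rt_0$, we obtain
$$|I|\le m\left(\frac{2H'C_1(\eta+r)}{\eta}+1\right)\le C_2\,t_0\,(\eta+r^2),$$
with $C_2$ independent of $\Lambda$. This contradicts (18) once $\Lambda>2\epsilon\gamma C_2$. Hence $T\le\max I$, which is (14).

**3.** We take $\gamma=1/\sqrt2$ and keep the notation and estimates of part 2.

If $\epsilon\delta\le2/3$, we must exhibit a loss of order $\eta$. Use the two patterns $\gamma(1,\pm1)$. Let $\xi=-x_t\cdot v/\gamma$, where $v$ belongs to the pattern about to be examined. By (16), an update replaces $\xi$ by
$$F(\xi)=\frac{\tau\gamma-\xi}{1+\tau\gamma},\qquad\tau=\eta\sqrt{1+\xi^2}.$$
This map has a fixed point $\xi_0\sim\eta\gamma/2$, and $F'(\xi)=-1+\eta\gamma+O(\eta|\xi|+\eta^2)$. After time $t_2$ we have $\xi=o(1)$, so each update multiplies $|\xi-\xi_0|$ by at most $1-\eta\gamma/2$.

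If a pattern is passed over before the last update, the other pattern is misclassified and so has the smaller margin. Then $\xi<0$, and replacing $\xi$ by $-\xi$ does not increase $|\xi-\xi_0|$. At least $\ell$ updates follow $t_2$, so $\|x_T\|=\xi_0+o(\eta)$. Finally $\gamma'\le\gamma(1-\|x_T\|)$, which is a loss of order at least $\eta$.

If $\epsilon\delta>2/3$, then $\eta=O(r^2)$, and we must exhibit a loss of order $r^2$. Use the patterns $\gamma(1,\pm1,0)$ and $\gamma(1,0,1)$. Let $\zeta_t\ge0$ be the last coordinate of $x_t$. Put $\ell'=\lceil1/\eta\rceil$, and let $J$ be the set of integers in $(\lfloor t_0\rfloor-2\ell',\lfloor t_0\rfloor-\ell']$. These times come after $t_2$, and on $J$ we have $b_t\ge\theta_t-\gamma\ge\gamma\epsilon r$.

Suppose that $\zeta_t\le\epsilon r$ throughout $J$. Then the third pattern is misclassified whenever it is examined, so it causes at least one of any three consecutive updates. By (16), at the end of $J$,
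$$\zeta_t\ge\left\lfloor\frac{\ell'-1}3\right\rfloor\eta\gamma\,(1+2\eta)^{-\ell'}.$$
This is bounded away from zero, which contradicts $r\to0$. Hence $\zeta_t>\epsilon r$ for some $t\in J$.

By part 2, only $O(\ell'+t_0r^2)=O(1/\eta)$ updates follow. Each divides $\zeta_t$ by at most $1+2\eta$, so $\zeta_T$ is at least a constant times $r$. The first two patterns give $\gamma'\le\gamma/\sqrt{1+\zeta_T^2}$, which is a loss of order at least $r^2$. $\square$

*Remark 5.* Condition (11) admits every $\eta_{\rm eff}\le2\gamma/R$, a range that strictly contains the one in [17]. For $\gamma/R\ge1/\sqrt2$ it admits every rate.

*Remark 6.* The exponent in (12) is largest at $\epsilon\delta=2/3$, where accuracy $\alpha$ costs $O(\alpha^{-3/2})$ updates. For $\epsilon=1/2$ this means $\delta=4/3$. The value $\delta=1$, used with $\epsilon=1/2$ in the experiments of [17], gives the exponent $1/2$.

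## 6 Conclusions

For a fixed training set and an arbitrary order of presentation, the best guarantee available to a Perceptron-like algorithm is of order $\alpha^{-1/2}$ updates for a fraction $1-\alpha$ of the maximum margin. CORAMMA attains it, and it also keeps the bound $O(R^2/(\alpha\gamma^2))$, which is uniform over training sets. Its constant phases bring the weight vector within $O(1/t)$ of the optimum, and logarithmically many levels of cooling then certify a loss of $O(1/t^2)$. CRAMMA, with its single rate and preset threshold, guarantees a loss of order $t^{-2/3}$, and no other choice of $\epsilon$ and $\delta$ in the range $0<\epsilon\delta<1$ improves on this. We leave open how far the constant $K$ can be reduced.
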